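# THE ELLIPSOID ALGORITHM IN FIXED PRECISION: COMPONENTWISE BACKWARD STABILITY FOR LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We show that a modified ellipsoid algorithm can solve linear inequalities with a floating-point mantissa whose length does not depend on the data. Suppose the mantissa has $\log_2(1/\epsilon)+6\log_2 n+O(1)$ bits and the exponent range is wide enough to avoid overflow and underflow. Given a rational system of length $\mathcal L$ in $n$ variables, the algorithm stops within $O(n^2(\mathcal L+\log(1/\epsilon)))$ iterations. It either declares correctly that the system is infeasible, or returns an exact solution of a system in which each coefficient has a relative perturbation of at most $\epsilon$. No bounds on the variables, interior point or condition number are assumed. A variant decides feasibility exactly whenever such perturbations cannot change the answer. We obtain a corresponding result for the value of a linear program that has an optimal solution.

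*Key words:* Ellipsoid Algorithm, Linear Programming, Floating-Point Arithmetic, Componentwise Backward Error, Polynomial Boundedness.

## 1. Introduction

Our subject is the precision needed to solve

$$a_i^{T}x\le\beta_i,\qquad i=1,\dots,m,\qquad x\in R^n, \tag{1.1}$$

also written $A^Tx\le b$, in a polynomial number of arithmetic operations. Khachiyan [11] proved that the ellipsoid algorithm is polynomial using numbers whose length grows with the length $\mathcal L$ of the input.

Goldfarb and Todd [8] wanted to run the algorithm in ordinary floating-point arithmetic. They represented the ellipsoid by an $LDL^T$ factorization and showed that roundoff cannot destroy positive definiteness. This leaves open whether the computed ellipsoids still contain a solution. Moreover, their iteration bound is for exact arithmetic, and it requires bounds supplied by the user and a ball inside the feasible region.

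We prove that their implementation, with shallow cuts and a few safeguards, needs none of these assumptions. To measure accuracy, say that a system $(A',b')$ is *within distance $t$* of $(A,b)$ if

$$|A'-A|\le t|A|,\qquad |b'-b|\le t|b|,$$

where absolute values and inequalities are taken entry by entry. Thus zeros remain zeros, and each coefficient keeps its leading digits however small it is. Put $N_i(z)=|a_i|^T|z|+|\beta_i|$. The least $t$ for which $z$ solves a system within distance $t$ is the *componentwise backward error*

$$\omega(z)=\max_i\ \max\{0,\ a_i^Tz-\beta_i\}/N_i(z),\qquad 0/0=0 .$$

This is the analogue for inequalities of the formula of Oettli and Prager [13].

Let $u$ be the unit roundoff, and suppose that $u$ is at most a small absolute constant times $\epsilon/n^6$. Assuming no overflow or underflow, we obtain three results for rational data.

1. In $O(n^2(\mathcal L+\log(1/\epsilon)))$ iterations the algorithm finds $z$ with $\omega(z)\le\epsilon$ or concludes correctly that (1.1) is infeasible (Theorem 6.1).
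2. If all systems within distance $\epsilon$ have the same feasibility status, a variant determines that status in $O(n^2\mathcal L+n^3\log(1/\epsilon))$ iterations. In the feasible case it returns an exact solution of (1.1) (Theorem 6.2).
3. If $c^Tx$ attains a minimum $f^*$ subject to (1.1), then within the iteration bound of the first result we find $z$ with $\omega(z)\le\epsilon$ and $c^Tz\le f^*+\epsilon|c|^T|z|$, together with a rigorous lower bound on $f^*$ (Theorem 6.3).

An iteration costs $O(mn+n^2)$ operations on average, as it does in exact arithmetic. The precision depends neither on $\mathcal L$ nor on $m$, and the linear relation between $u$ and $\epsilon$ is best possible. The factor $n^6$ and the constants are crude, so these are complexity results rather than useful guarantees for double precision.

The idea is as follows. If $\omega(z)$ is large, some constraint separates $z$ from a solution $x^*$ by a margin proportional to $|a_i|^T|z|$. The cut then preserves a whole box about $x^*$ with sides proportional to the $|z_j|$, even if $x^*$ is the only solution. We keep a decreasing bound $h_j$ on each $|x_j^*|$, prevent the ellipsoid from extending far beyond these bounds, and choose trial points with $|z_j|$ comparable to $h_j$. In the units $h_j$ the ellipsoid then stays well conditioned. Each rounding error can be absorbed when it is made, so errors do not accumulate.

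Section 2 describes the cuts and the invariant. Section 3 analyzes one update of the factorization, and Section 4 constructs the trial points. Section 5 gives the algorithm and the main theorem, stated for a separation oracle. Sections 6 and 7 apply it to inequalities, objective functions and equations.

We end this section with the relation to earlier work. Shallow cuts go back to Yudin and Nemirovskii [18]. Enlarging each ellipsoid to cover roundoff is standard [9, 11], but those analyses use a number of digits at least proportional to $\mathcal L$. Cohen, Feron and Garoche [3] study floating-point errors in the ellipsoid algorithm for problems with known bounds. Goldfarb and Todd already read bounds on the variables from the current ellipsoid, and successively reduced bounds drive Chubanov's algorithm [2].

For interior-point methods, Vera [17] and Cucker and Peña [4] bound the required precision in terms of normwise condition numbers. Neuenhofen and Bellavia [12] give a floating-point analysis for convex quadratic programs with normwise tolerances. The word length of Ghadiri, Peng and Vempala [5] grows with the logarithms of a matrix condition number and of the ratio of outer to inner radius. Gleixner and Steffy [7] combine a limited-precision oracle with exact computation of residuals. The strongly polynomial algorithm announced in [19] allows intermediate numbers whose length grows with the input.

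Even for linear equations, the classical componentwise result of Skeel [16] has hypotheses on conditioning and on the scaling of the solution. We know of no earlier polynomial algorithm for (1.1) that guarantees a small componentwise backward error at a precision independent of the data.

## 2. Cuts

We use binary floating-point arithmetic with unit roundoff $u$. The four operations and the square root are correctly rounded, and comparisons are exact. Exponents are unrestricted until Remark (1) of Section 5. We use freely the fact that a computed inner product $f^Tg$ of length $O(n)$ has error $O(nu)|f|^T|g|$ [10, Section 3.1].

Throughout, $n\ge2$ and $\epsilon\le1/8$ is a power of two. We set $\eta=2^{-11}\epsilon/n^3$ and assume

$$u\le c_0\,\epsilon/n^6,\qquad\text{so that}\qquad n^3u/\eta\le2^{11}c_0. \tag{2.1}$$

All constants implied by $O(\cdot)$ are absolute and independent of $c_0$. The absolute constant $c_0>0$ is chosen small enough for the finitely many appeals to (2.1) below.

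An *oracle* receives a floating-point vector $z$ and either accepts it or replies with a vector $a$. It need only deliver a floating-point approximation to $a$, with relative error at most $10u$ in each component. The reply is *valid for $x^*$* if

$$a^T(z-x^*)>\epsilon\,|a|^T|z|. \tag{2.2}$$

Let $r<R$ be powers of two. We call $x^*\in R^n$ *admissible* if each component is zero or satisfies $r<|x_j^*|\le R$. The components need not be floating-point numbers. The ratio $R/r$ will affect the number of iterations but not the precision.

Let $U$ be the Euclidean unit ball. The algorithm stores a center $x$, a unit lower triangular matrix $L=(l_{ij})$, a positive diagonal matrix $D=\mathrm{diag}(d_j)$, and a vector of bounds $h$. The stored numbers define, exactly,

$$J=LD^{1/2},\qquad E=x+JU,\qquad w_j=\|J^Te_j\| .$$

Thus $w_j$ is the half-width of $E$ in coordinate $j$. We say that the state is *sound* for $x^*$ if

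- (S1) $h_j\ge r$ and $h_j\ge|x_j^*|$ for all $j$;
- (S2) $Y\equiv\{y: |y-x^*|\le\eta h\}\subseteq E$;
- (S3) $w_j\le200\,nh_j$ for all $j$.

In a sound state $|x_j-x_j^*|\le w_j$, and hence

$$|x_j|+w_j=O(n)h_j. \tag{2.3}$$

Comparing the widths of $Y$ and $E$ gives

$$\|J^Tf\|\ge\eta|f|^Th\ \text{ for all } f,\qquad\text{that is,}\qquad \{y:|y|\le\eta h\}\subseteq JU. \tag{2.4}$$

All our cuts have depth $\alpha=-1/(2n)$ in the notation of [8]. The corresponding parameters are

$$\tau=\frac1{2(n+1)},\qquad \sigma=\frac{2n}{(n+1)(2n-1)},\qquad \delta=1+\frac3{4(n^2-1)} .$$

They satisfy $\sigma\le1/n$ and $\delta(1-\sigma)=(1-\tau)^2$. The following is a special case of [8, Theorem 2.1].

**Proposition 2.1.** *Let $\|p\|=1$, $x^\circ=x-\tau Jp$ and $J^\circ J^{\circ T}=\delta J(I-\sigma pp^T)J^T$. Then $E^\circ=x^\circ+J^\circ U$ contains every $x+J\xi$ with $\|\xi\|\le1$ and $p^T\xi\le1/(2n)$. Its volume is $(1-\tau)\delta^{(n-1)/2}$ times that of $E$. For all $f$,*

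$$(1-\tau)\|J^Tf\|\le\|J^{\circ T}f\|\le\delta^{1/2}\|J^Tf\|, \tag{2.5}$$

*with equality on the left when $J^Tf$ is parallel to $p$.*

**Proof.** Put $s=p^T\xi$. At $x+J\xi$, the quadratic form defining $E^\circ$ is at most

$$(1-s^2)/\delta+(s+\tau)^2/(1-\tau)^2 .$$

This function is convex in $s$ and equals 1 at $s=-1$ and at $s=1/(2n)$, which proves the inclusion. The other statements hold because $\delta(I-\sigma pp^T)$ has eigenvalue $(1-\tau)^2$ on $p$ and $\delta$ on its orthogonal complement. ∎

To cover roundoff we enlarge $E^\circ$ by the factor $1+\theta$, where $\theta=1/(32n(n+1))$. Define

$$\kappa=(1+2\theta)\delta^{1/2},\qquad \kappa'=(1+2\theta)(1-\tau).$$

From $\ln(1+t)\le t$ we get $n\ln\kappa\le\frac1{48}+\frac14$ and $\ln(\kappa'\kappa^{n-1})\le\left(\frac1{16}-\frac12+\frac38\right)/(n+1)$. Therefore

$$\kappa^n\le\tfrac43,\qquad \kappa'\kappa^{n-1}\le e^{-1/(16(n+1))}. \tag{2.6}$$

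## 3. Rounding errors in the $LDL^T$ update

Given $a\ne0$, we use the recurrences of Gill, Murray and Saunders [6] as arranged in [8, Section 4]:

$$\hat a=L^Ta,\qquad \gamma=\hat a^TD\hat a,\qquad v=D\hat a/\gamma^{1/2},\qquad x^+=x-\tau Lv; \tag{3.1}$$

$$t_{n+1}=1-\sigma,\qquad t_j=t_{j+1}+\frac{\sigma v_j^2}{d_j},\qquad \zeta_j=-\frac{\sigma v_j}{d_jt_{j+1}}\qquad(j=n,\dots,1); \tag{3.2}$$

$$d_j^+=(1+\theta)^2\delta\,d_j\frac{t_{j+1}}{t_j},\qquad l_{ij}^+=l_{ij}+\zeta_j\sum_{k=j+1}^il_{ik}v_k\qquad(j<i). \tag{3.3}$$

The sums are accumulated along each row, so the update costs $O(n^2)$ operations. The only change from [8] is the factor $(1+\theta)^2$. We write $x^+,J^+,E^+,w^+$ for the quantities defined by the computed output.

Let $\hat a$ now be the *computed* vector, and define

$$\hat g=D^{1/2}\hat a,\qquad p=\hat g/\|\hat g\|.$$

If all subsequent operations were exact, we would have $v=D^{1/2}p$. The recurrences factor $D-\sigma vv^T$, so the output would be $x^\circ$ and $(1+\theta)J^\circ$, with $x^\circ$ and a triangular $J^\circ$ as in Proposition 2.1 for this $p$.

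**Lemma 3.1.** *For each $i$,*

$$|x_i^+-x_i^\circ|+\|(J^+-(1+\theta)J^\circ)^Te_i\|=O(u)(|x_i|+w_i). \tag{3.4}$$

**Proof.** The numbers $\gamma,v_j,t_j,\zeta_j$ are formed from $\hat a$ and $D$ by a bounded number of products, quotients, square roots, and sums of at most $n+1$ nonnegative terms. They therefore have relative errors $O(nu)$. The exact $t_j=1-\sigma+\sigma\sum_{k\ge j}p_k^2$ lie in $[1/2,1]$.

The computed values satisfy

$$t_j/t_{j+1}=\bigl(1+\sigma v_j^2/(d_jt_{j+1})\bigr)(1+O(u)).$$

The term added to 1 has exact value at most $2/n$ and relative error $O(nu)$. Hence this ratio, and with it $d_j^+$, has relative error only $O(u)$. Also $d_j^+\le2d_j$.

By the Cauchy–Schwarz inequality, $\sum_k|l_{ik}v_k|=\sum_k|J_{ik}p_k|\le w_i$ for the exact $v$. So $(Lv)_i$ and the sums in (3.3) have magnitude at most $w_i$ and error $O(nu)w_i$. Since $\tau\le1/n$, this proves the bound for $x^+_i$.

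Finally, $|\zeta_j|d_j^{1/2}=\sigma|p_j|/t_{j+1}\le2|p_j|/n$. The error in $J^+_{ij}=l_{ij}^+(d_j^+)^{1/2}$ is thus $O(u)(|J_{ij}|+|p_j|w_i)$. Taking the Euclidean norm over $j$ gives $O(u)w_i$. ∎

**Lemma 3.2.** *Suppose the state is sound, $a\neq0$, and*

$$a^T(y-x)\le\|J^Ta\|/(4n)\qquad\text{for all }y\in Y. \tag{3.5}$$

*Apply (3.1)–(3.3) to an approximation of $a$ with componentwise relative error at most $10u$. Then*

*(a) $Y\subseteq E^+$;*

*(b) $\mathrm{vol}\,E^+\le\kappa'\kappa^{n-1}\,\mathrm{vol}\,E$;*

*(c) $(1-\tau)JU\subseteq J^+U$, and $w_i^+\le\kappa w_i$ for all $i$;*

*(d) if the vector used is exactly $\pm e_j$, then $w_j^+\le\kappa'w_j$.*

**Proof.** Let $g=J^Ta$. We have $|\hat a-L^Ta|\le O(nu)|L|^T|a|$. Using (S3), (2.4) and (2.1) in turn,

$$\|\hat g-g\|\le O(nu)|a|^Tw\le O(n^2u)|a|^Th\le O(n^2u/\eta)\|g\|\le\|g\|/(8n).$$

Let $x+J\xi\in Y$. Then $\|\xi\|\le1$, and (3.5) gives $\hat g^T\xi\le3\|g\|/(8n)$. Since $\|\hat g\|\ge\frac{15}{16}\|g\|$, it follows that $p^T\xi\le1/(2n)$. Hence $Y\subseteq E^\circ$ by Proposition 2.1.

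For any $f$, (2.4) and (2.5) give $\|J^{\circ T}f\|\ge\frac12\eta|f|^Th$. Thus by (3.4), (2.3) and (2.1),

$$|f^T(x^+-x^\circ)|+\|(J^+-(1+\theta)J^\circ)^Tf\|\le O(nu)|f|^Th\le\theta\|J^{\circ T}f\|. \tag{3.6}$$

It follows that $f^Tx^++\|J^{+T}f\|\ge f^Tx^\circ+\|J^{\circ T}f\|$ for all $f$. The two sides are the support functions of $E^+$ and $E^\circ$, so $E^\circ\subseteq E^+$. This proves (a).

Inequality (3.6) also gives $J^\circ U\subseteq J^+U\subseteq(1+2\theta)J^\circ U$, and (b) and (c) follow from Proposition 2.1. In case (d), $\hat a$ is computed without error. Then $J^Te_j$ is parallel to $p$, and the equality case of (2.5) applies. ∎

## 4. Trial points

A reply satisfying (2.2) preserves $Y$ if $\epsilon|z_j|\ge\eta h_j$ in every coordinate that it involves. The center $x$ need not have this property, because $x_j$ may be close to zero while $w_j$ is large. We therefore look for a point near $x$ that avoids a thin slab around each coordinate hyperplane.

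The first step is to find a direction in the ellipsoid with no small component. We use the sign-changing argument from Bang's solution of the plank problem [1].

**Lemma 4.1.** *In a sound state, $O(n^3)$ floating-point operations produce a vector $q\in2JU$ with $|q_j|\ge w_j/(3n)$ for all $j$.*

**Proof.** Let $V$ be $J$ with its rows normalized to length one, and let $G=VV^T$. The entries $G_{ij}=(LDL^T)_{ij}/(w_iw_j)$ can be computed with absolute error $O(nu)$. By rounding, obtain a symmetric integer matrix $M$ with $M_{jj}=8n$ and $|M_{ij}-8nG_{ij}|\le1$.

Start with any $s\in\{-1,1\}^n$. While some $j$ has $s_j(Ms)_j<4n$, change the sign of $s_j$ and update $Ms$. This involves only integers of size $O(n^2)$, so it is done exactly. Each change costs $O(n)$ operations and increases $s^TMs$ by

$$4\bigl(M_{jj}-s_j(Ms)_j\bigr)>16n .$$

Since $|s^TMs|\le9n^3$, there are at most $2n^2$ changes. At the end, $|(Gs)_j|\ge(4n-n)/(8n)=3/8$ for all $j$.

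The vector $q^\circ=JV^Ts/n$ lies in $JU$, because $\|V^Ts\|\le n$. Its components are $w_j(Gs)_j/n$, of magnitude at least $3w_j/(8n)$. Let $q_j$ be this expression evaluated from the computed $G$. Then $|q_j-q_j^\circ|=O(nu)w_j$. By (2.1) and (S3), this error is at most $w_j/(24n)$ and also at most $\eta h_j$. The lemma follows from (2.4). ∎

The same $q$ will serve for $n$ iterations. Call an index $j$ *live* if $h_j>r$. If $x^*$ is admissible and $j$ is not live, then (S1) forces $x_j^*=0$. We compute the $n+1$ points

$$z^{(i)}=x+\frac{i}{32n^2}\,q,\qquad i=0,\dots,n, \tag{4.1}$$

and apply to each the test

$$|z^{(i)}_j|\ge h_j/(2000n^3)\qquad\text{for all live }j. \tag{4.2}$$

This costs $O(n^2)$ operations.

**Lemma 4.2.** *Suppose the state is sound, $h_j\le3(|x_j|+w_j)$ for all live $j$, and*

$$q\in4JU,\qquad |q_j|\ge w_j/(4n)\quad\text{for all }j. \tag{4.3}$$

*Then some computed point passes the test. Every computed point $z'$ that passes satisfies*

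$$z'-x\in\frac1{4n}JU,\qquad \epsilon|z_j'|\ge\eta h_j\quad\text{for all live }j. \tag{4.4}$$

**Proof.** Consider first the exact points. They lie in $x+JU/(8n)$, and their $j$th components form an arithmetic progression with spacing at least $w_j/(128n^3)$. For each $j$, at most one point therefore has $|z_j^{(i)}|<w_j/(256n^3)$. As there are $n+1$ points, one of them has $|z_j^{(i)}|\ge w_j/(256n^3)$ for all $j$.

This point also satisfies $|z_j^{(i)}|\ge|x_j|-w_j/16$. Use the first bound when $|x_j|\le w_j$ and the second otherwise. In both cases $|z_j^{(i)}|\ge(|x_j|+w_j)/(512n^3)$, which is at least $h_j/(1536n^3)$ for live $j$.

By (2.3), the error in computing any $z_j^{(i)}$ is $O(nu)h_j$. By (2.1) the point just found passes the computed test. The error is also at most $\eta h_j/(8n)$, so (2.4) gives the first part of (4.4). Finally, a point that passes has $|z_j'|\ge h_j/(2048n^3)=\eta h_j/\epsilon$ for live $j$. ∎

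## 5. The algorithm

All the arithmetic below is floating-point. In particular, each $w_j$ is evaluated as $(\sum_kl_{jk}^2d_k)^{1/2}$, with relative error $O(nu)$.

**Initialization.** Set $x=0$, $L=I$, $D=4nR^2I$ and $h_j=R$ for all $j$. Choose an integer

$$K>16n(n+1)\ln\frac{2\sqrt n\,R}{\eta r},\qquad K=O\Bigl(n^2\log\frac{nR}{\epsilon r}\Bigr). \tag{5.1}$$

**Iteration $k$** ($k=0,\dots,K-1$).

> *Bounds.* For each $j$, compute $w_j$ and set $h_j\leftarrow\min\{h_j,\ \max\{r,\ 2(|x_j|+w_j)\}\}$.
>
> *Direction.* If $n$ divides $k$, compute $q$ as in Lemma 4.1.
>
> *Case 1: $w_j>9nh_j$ for some $j$.* For one such $j$, set $a\leftarrow e_j$ if $x_j\ge0$, and $a\leftarrow-e_j$ otherwise.
>
> *Case 2: there is no such $j$.* Find a point $z'$ of (4.1) that passes (4.2); if there is none, STOP. Obtain $z$ from $z'$ by setting to zero the components that are not live, and submit $z$ to the oracle. If it is accepted, STOP and return $z$. Otherwise obtain $a$ from the reply by setting to zero the components that are not live. If $a=0$, STOP.
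>
> *Update.* Apply (3.1)–(3.3).

The algorithm is well defined whatever the oracle replies. Indeed, the $d_j$ remain positive, and the last nonzero component of $a$ reappears unchanged in $\hat a$, so that $\gamma>0$.

**Theorem 5.1.** *Assume (2.1). If there is an admissible $x^*$ for which every reply of the oracle is valid, then the algorithm returns an accepted point within $K$ iterations. Apart from the oracle, it uses $O(n^2K)$ floating-point operations and stores $O(n^2)$ numbers.*

**Proof.** Define

$$\psi=\sum_{j=1}^n\psi_j,\qquad \psi_j=\max\Bigl\{0,\ \ln\frac{w_j}{9nh_j}+\frac1n\Bigr\}.$$

We show by induction that (S1), (S2) and $\psi\le3$ hold at the start of every iteration. Since $9e^3<200$, the state is then sound. Initially $Y\subseteq[-2R,2R]^n\subseteq E$ and $\psi=0$.

Consider the step *Bounds*. If it lowers $h_j$, the new value is at least $r$ and at least $|x_j|+w_j\ge|x_j^*|$. Hence (S1) persists, $Y$ shrinks, and the new $\psi_j$ is zero. After this step, $h_j\le3(|x_j|+w_j)$ for all live $j$.

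The current $q$ was computed in a sound state fewer than $n$ updates earlier. We have $(1-\tau)^n\ge1/2$ and $\kappa^n\le4/3$. So Lemma 4.1 and Lemma 3.2(c) show that (4.3) holds.

In Case 1, the computed test implies $w_j\ge8nh_j$. For $y\in Y$,

$$a^T(y-x)\le|y_j|\le2h_j\le w_j/(4n)=\|J^Ta\|/(4n).$$

Thus Lemma 3.2 applies, and (S2) is preserved. The test also implies

$$\psi_j\ge1/n-O(nu)\ge1/(2n)\ge-\ln(1-\tau)\ge-\ln\kappa' .$$

By Lemma 3.2(d), $\psi_j$ falls by at least $-\ln\kappa'$. By Lemma 3.2(c), each other term rises by at most $\ln\kappa$. So $\psi$ does not increase, by (2.6).

In Case 2, Lemma 4.2 shows that $z'$ exists. Suppose $z$ is not accepted. Let $a'$ be the exact vector of the reply, and let $a$ be obtained from it by zeroing the components that are not live. In those components $z_j=x_j^*=0$. Hence (2.2) and (4.4) give

$$a^T(z'-x^*)=a'^T(z-x^*)>\epsilon|a'|^T|z|\ge\eta|a|^Th .$$

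In particular $a\ne0$, and so its floating-point approximation is nonzero. For $y\in Y$,

$$a^Ty\le a^Tx^*+\eta|a|^Th<a^Tz'\le a^Tx+\|J^Ta\|/(4n).$$

Again Lemma 3.2 applies and preserves (S2). Since Case 1 did not occur, each $\psi_j$ was at most $1/n+O(nu)\le2/n$ before the update. After it, $\psi\le2+n\ln\kappa\le3$.

This completes the induction and shows that the algorithm can stop early only by acceptance. Suppose it completed $K$ iterations. The final ellipsoid would contain $Y$, and hence a ball of radius $\eta r$. Lemma 3.2(b) and (2.6) would then give

$$(\eta r)^n\le e^{-K/(16(n+1))}(2\sqrt n\,R)^n,$$

contrary to (5.1).

Finally, *Direction* costs $O(n^3)$ operations once in $n$ iterations, and every other step costs $O(n^2)$. ∎

**Remarks.** (1) The exponents can be kept short. After each update, set to zero any $x_i$ with $|x_i|<ur$ and any off-diagonal $l_{ij}$ with $|l_{ij}|d_j^{1/2}<ur/n$. This adds $O(u)h_i$ to (3.4), which (3.6) absorbs.

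Whatever the replies, an iteration changes each $d_j$ by at most a constant factor, and increases $\max_i(|x_i|+w_i)$ by at most a constant factor. The stored nonzero numbers thus have exponents of magnitude $O(K+|\log r|+|\log R|+\log(1/u))$. Intermediate results are formed from these and the replies by expressions of bounded multiplicative depth. For the rational problems below, an exponent field of $O(\log\mathcal L+\log\log(1/u))$ bits is therefore enough.

(2) The theorem is not confined to polyhedra. Let $f$ be convex on $R^n$ with an admissible minimizer $x^*$, and let the oracle always reply with a subgradient $g$, to the accuracy required in Section 2. No point is accepted, so some reply is invalid. At that trial point,

$$f(z)-f(x^*)\le g^T(z-x^*)\le\epsilon|g|^T|z| .$$

## 6. Linear inequalities and linear programs

We now suppose that each coefficient is supplied with relative error at most $u$. All conclusions refer to the true, unrounded data. Assumption (2.1) remains in force, and the constants 3 and 4 below can be removed by replacing $\epsilon$ with $\epsilon/4$.

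For a floating-point number $t$ with $|t|\le1$, let $F_i(z,t)$ be the computed value of $a_i^Tz-\beta_i+tN_i(z)$. Its error, including the effect of rounding the data, is $O(nu)N_i(z)$. Hence

$$|F_i(z,t)-(a_i^Tz-\beta_i+tN_i(z))|\le\epsilon N_i(z). \tag{6.1}$$

Each of the oracles below costs $O(mn)$ operations.

We also use a standard consequence of Cramer's rule [15, Chapters 3 and 10]. A feasible rational system of length $\mathcal L$ has a solution whose nonzero components lie between $2^{-O(\mathcal L)}$ and $2^{O(\mathcal L)}$ in magnitude, with explicit constants. The same holds for optimal solutions of a rational linear program, when they exist.

**Theorem 6.1.** *(a) Suppose (1.1), with real data, has a solution whose nonzero components lie between $2^{-\lambda}$ and $2^\lambda$ in magnitude. Without knowledge of $\lambda$, a point $z$ with $\omega(z)\le3\epsilon$ can be found in $O(n^2(\lambda+\log(n/\epsilon)))$ iterations.*

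*(b) If the data are rational of length $\mathcal L$, then $O(n^2(\mathcal L+\log(1/\epsilon)))$ iterations either produce such a point or establish that (1.1) is infeasible.*

**Proof.** Let the oracle accept $z$ if $F_i(z,-2\epsilon)\le0$ for all $i$. Then $\omega(z)\le3\epsilon$ by (6.1). Otherwise it replies with an $a_i$ for which $F_i(z,-2\epsilon)>0$. For every solution $x^*$,

$$a_i^T(z-x^*)\ge a_i^Tz-\beta_i>\epsilon N_i(z)\ge\epsilon|a_i|^T|z| ,$$

so the reply is valid.

For (a), run the algorithm with $R=1/r=2^{\lambda'}$, starting from $\lambda'=\lceil\log_2(n/\epsilon)\rceil$ and doubling $\lambda'$ after each unsuccessful run. By Theorem 5.1, any run with $\lambda'>\lambda$ succeeds. The iteration counts grow geometrically, which gives the bound.

For (b), take $R=1/r=2^{O(\mathcal L)}$ so large that a feasible system has an admissible solution. If no point is accepted, Theorem 5.1 shows that there is no solution. ∎

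The backward error cannot be made smaller than a multiple of $u$. For the two inequalities expressing $3x_1=1$, every floating-point $z$ has $\omega(z)\ge u/5$.

We turn to exact answers. Let $\rho$ be the supremum of those $t\in[0,1]$ for which all systems within distance $t$ of (1.1) have the same feasibility status.

**Theorem 6.2.** *For rational data of length $\mathcal L$, $O(n^2\mathcal L+n^3\log(1/\epsilon))$ iterations either produce a floating-point vector satisfying (1.1) exactly, or establish that some system within distance $4\epsilon$ is infeasible. In particular, feasibility is decided correctly if $4\epsilon<\rho$.*

**Proof.** Let the oracle accept $z$ if $F_i(z,\epsilon)\le0$ for all $i$. By (6.1), an accepted point satisfies (1.1). Otherwise it chooses $i$ with $F_i(z,\epsilon)>0$ and replies with the vector $a$ whose components are

$$a_{ij}+4\epsilon|a_{ij}|\,\mathrm{sgn}\,z_j .$$

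Each is $a_{ij}$ times $1$ or $1\pm4\epsilon$, and so is computed to the required accuracy.

Suppose all systems within distance $4\epsilon$ are feasible. We must show that a point is accepted. These systems have a common solution, by a theorem of Rohn and Kreslová [14]. We repeat the argument because we need the size of that solution. Consider

$$(A+4\epsilon|A|)^Tx'-(A-4\epsilon|A|)^Tx''\le b-4\epsilon|b|,\qquad x',x''\ge0. \tag{6.2}$$

If (6.2) were infeasible, Farkas' lemma would give $y\ge0$ with $|Ay|\le4\epsilon|A|y$ and $(b-4\epsilon|b|)^Ty<0$. Adjusting each row of $A$ separately, we would obtain $A'$ with $|A'-A|\le4\epsilon|A|$ and $A'y=0$. The system $(A',\,b-4\epsilon|b|)$ would then be infeasible, a contradiction.

Take a vertex of (6.2) and put $x^*=x'-x''$. Since $|x^*|\le x'+x''$,

$$a_i^Tx^*+4\epsilon|a_i|^T|x^*|\le\beta_i-4\epsilon|\beta_i|\qquad\text{for all }i. \tag{6.3}$$

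The minors in Cramer's rule for this vertex have order at most $2n$ and magnitude at most $2^{O(\mathcal L)}$. They are integer multiples of $\epsilon^{2n}/Q$, where $Q\le2^{\mathcal L}$ is the product of the denominators of the data. Hence $x^*$ is admissible for a choice $R=1/r=2^{O(\mathcal L+n\log(1/\epsilon))}$, with which we run the algorithm.

When the oracle replies, (6.1) gives $a_i^Tz>\beta_i-2\epsilon N_i(z)$. Therefore

$$a^Tz=a_i^Tz+4\epsilon|a_i|^T|z|>\beta_i-2\epsilon|\beta_i|+2\epsilon|a_i|^T|z| .$$

By (6.3), $a^Tx^*\le\beta_i-4\epsilon|\beta_i|$. Thus $a^T(z-x^*)>2\epsilon|a_i|^T|z|\ge\epsilon|a|^T|z|$. Every reply is valid for $x^*$, and Theorem 5.1 applies. ∎

When $\rho>0$, a mantissa of $\log_2(1/\rho)+6\log_2n+O(1)$ bits therefore suffices to decide feasibility. The leading term is unavoidable in the following sense: data known only to a relative accuracy worse than $\rho<1$ do not determine the answer.

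The number $1/\rho$ is unchanged by scaling constraints or variables. It never exceeds the normwise condition number, that is, the reciprocal of the relative Frobenius distance to a change of status. It can be exponentially smaller. The system

$$x_1\ge1,\qquad x_{j+1}\ge2x_j\quad(j<n)$$

has $\rho=1$, yet it becomes infeasible when the first constraint is changed to $x_1-2^{1-n}x_n\ge1$.

An objective function is handled by cuts, as in [8].

**Theorem 6.3.** *Suppose $A,b,c$ are rational of total length $\mathcal L$ and $c^Tx$ attains a minimum $f^*$ subject to (1.1). In $O(n^2(\mathcal L+\log(1/\epsilon)))$ iterations we obtain a vector $z$ and a number $\underline f$ with*

$$\omega(z)\le3\epsilon,\qquad c^Tz-3\epsilon|c|^T|z|\le\underline f\le f^* .$$

**Proof.** Choose $R=1/r=2^{O(\mathcal L)}$ so that some optimal $x^*$ is admissible. Use the oracle of Theorem 6.1 with one change. Where it would accept $z$, it instead replies with $c$ and records the computed value $\phi(z)$ of $c^Tz-2\epsilon|c|^T|z|$. As in (6.1),

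$$c^Tz-3\epsilon|c|^T|z|\le\phi(z)\le c^Tz-\epsilon|c|^T|z| .$$

No point is accepted, so by Theorem 5.1 some reply is invalid for $x^*$. Constraint replies are valid, so it is an objective reply. At that point $c^T(z-x^*)\le\epsilon|c|^T|z|$, whence $\phi(z)\le f^*$. Return the point with the least recorded value, and let $\underline f$ be that value. ∎

The point $z$ is feasible for a program within distance $3\epsilon$, with $c$ perturbed as well, in which its objective value is at most $\underline f$. So $\underline f$ lies between $f^*$ and the optimal value (possibly $-\infty$) of that program. Its error is no larger than such a perturbation of the data can itself cause. We do not claim that $z$ is exactly optimal for a nearby program.

## 7. Equality constraints and certificates

Since no interior is required, an equation $a^Tx=\beta$ can be entered as two inequalities, without eliminating variables. Theorem 6.1 then gives

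$$|a^Tz-\beta|\le3\epsilon(|a|^T|z|+|\beta|).$$

By [13], this says that $z$ satisfies exactly a single equation within distance $3\epsilon$ of the given one. In particular, every consistent rational system of linear equations, of any rank and conditioning, can be solved in polynomially many operations with componentwise backward error $O(n^6u)$, provided $n^6u$ is below a small constant.

Sign constraints are satisfied exactly, because $-z_j\le3\epsilon|z_j|$ forces $z_j\ge0$. This yields certificates of infeasibility. Suppose that (1.1) is rational and infeasible, and that (2.1) holds with $m\ge2$ in place of $n$. Apply Theorem 6.1 to

$$y\ge0,\qquad Ay=0,\qquad b^Ty\le-1 .$$

We obtain $y\ge0$ with $|Ay|\le3\epsilon|A|y$ and $(b-3\epsilon|b|)^Ty<0$. As in the proof of Theorem 6.2, this is an exact Farkas certificate for a system within distance $3\epsilon$ of (1.1).
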